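# Complete Conditional Type Structures without Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A type structure is *complete* if every conditional belief about the primitive uncertainty and the co-player's types is held by some type. Extending Friedenberg (2010), De Vito (2023) proved that a complete structure generates all finite-order conditional beliefs if it is Souslin, and all hierarchies if it is compact and continuous. We improve both statements in his setting: two players, a metrizable Souslin space of primitive uncertainty, and countably many Borel conditioning events.

In the second statement, continuity can be weakened to a closed graph. More generally, for a Souslin structure, compactness and continuity are needed only on the cells of a suitable Borel partition. Unlike the earlier hypothesis, this one can be met for every choice of the primitives. For the first statement, suppose that some conditioning event is not a singleton. Then the Souslin hypothesis can be dropped if and only if Lebesgue measure extends to all subsets of $[0,1]$. It can be weakened to separability if and only if Lebesgue measure extends to every countable family of such sets.

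**Keywords:** conditional probability systems, type structures, completeness, terminality, closed graph, measure extension.

## 1 Introduction

Epistemic conditions for sequential games are usually stated in the type structures of Battigalli and Siniscalchi (1999). There, each type holds a conditional probability system (CPS) on the primitive uncertainty and the co-player's types, and thereby generates a hierarchy of conditional beliefs. Many results assume that the structure is complete (Brandenburger 2003), that is, that its belief maps are onto. The aim is to exclude no hierarchy, but completeness alone does not achieve this (Friedenberg and Keisler 2021).

De Vito (2023, Theorem 1) gives two sufficient conditions, which extend those of Friedenberg (2010) for ordinary probabilities. A complete Souslin structure is *finitely terminal*: it generates all finite-order beliefs. A complete, compact and continuous structure is *terminal*: it generates all hierarchies. He also observes that the second statement can be vacuous, because a space of CPSs need not be compact. This happens if the primitive space is $\mathbb R$ and beliefs are ordinary. It also happens if the space is $[0,1]$ and the conditioning events are $[0,1]$ and $[0,1/2]$.

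Is there a test for terminality that has content for all primitives? And is the Souslin hypothesis needed for finite terminality? Our answers, in De Vito's setting, are as follows.

(i) A complete, compact structure whose belief maps have closed graphs is terminal. So is every complete *layered* structure (Theorem 1). In the simplest case, this is a Souslin structure whose type sets are partitioned, in a Borel way, into compact sets, each mapped continuously onto the set of all CPSs with some given first-order marginal.

(ii) Complete, compact, layered structures always exist. Complete, compact structures with closed graphs exist exactly when every conditioning event is a Lusin space. Complete, compact, continuous structures exist exactly when each conditioning event is compact and is relatively open in every larger conditioning event of the same player (Theorem 2).

(iii) Suppose that some conditioning event is not a singleton. For arbitrary, separable and $\mathbf\Sigma^1_2$ type sets, the implication from completeness to finite terminality is equivalent to a classical axiom about Lebesgue measure, one for each class (Theorem 3).

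Theorem 1 uses no axiom beyond ZFC, and it strengthens Friedenberg's terminality theorem even for ordinary beliefs. The earlier proofs rest on continuity of the hierarchy maps, which fails here. We use instead the fact that the pushforward of CPSs preserves compactness of fibers, even for maps that are only Borel (Lemma 3). For Theorem 3, we reduce the lifting of a CPS to the lifting of a single measure (Lemma 2).

**Related literature.** Friedenberg and Keisler (2021) show that ZFC cannot prove that complete ordinary structures generate all second-order beliefs. The "only if" half of Theorem 3(i) is in substance their result, and we claim no novelty for it. Theorem 3 adds the converse and the equivalences for separable and $\mathbf\Sigma^1_2$ type sets. Zoble (2026) relates a different question, the representation of justifiable strategies by common belief in the universal structure, to measurable uniformization. The last step of our proof of Theorem 3 is the device used for his Theorem B. For a single measure, Lemma 3 is a form of the classical compactness theorem for Young measures (cf. Balder 2001). Building complete structures from continuous surjections follows Brandenburger, Friedenberg and Keisler (2008).

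## 2 Preliminaries

Underlying spaces are metrizable and carry their Borel $\sigma$-algebras. A space is **Souslin** (resp. **Lusin**) if it is the image of a Polish space under a continuous surjection (resp. bijection). Equivalently, it is analytic (resp. Borel) in some, hence every, metrizable compactification. A subset of a Polish space is $\mathbf\Sigma^1_2$ if it is the projection of a coanalytic set, and $\mathbf\Delta^1_2$ if both it and its complement are $\mathbf\Sigma^1_2$.

We write $\mathcal N$ for the Baire space, $\mathcal C$ for the Cantor space, and $\lambda$ for Lebesgue measure on $[0,1]$. The set $\Delta(X)$ of Borel probability measures on $X$ has the weak topology, and $f_*\sigma$ is the image of $\sigma$ under $f$. For compact $X$, the space $\mathcal K(X)$ of its compact subsets has the Vietoris topology.

We use the following standard facts. Numbers preceded by K refer to Kechris (1995).

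- **(F1)** Every Borel probability on a Souslin space is Radon. Borel subsets of Souslin spaces are Souslin, and so are their images under Borel maps into separable spaces. Souslin subsets are universally measurable. A Borel surjection between Souslin spaces has a universally measurable right inverse (Bogachev 2007, Chapters 6 and 7).
- **(F2)** If $Y$ is a subspace of a separable space $X$, the inclusion identifies $\Delta(Y)$ homeomorphically with the set of measures in $\Delta(X)$ that give $Y$ outer measure one.
- **(F3)** Let $X$ be Polish, $Y$ compact, and $G\subseteq X\times Y$ a Borel set with compact sections $G_x$. Then the projection of $G$ on $X$ is Borel, and $x\mapsto G_x\in\mathcal K(Y)$ is Borel (K28.8).
- **(F4)** A Souslin space that is not $\sigma$-compact contains a closed copy of $\mathcal N$ (K21.18). A Borel subset of a Polish space is a continuous one-to-one image of a closed subset of $\mathcal N$ (K13.7). A map between Polish spaces with Borel graph is Borel (K14.12).
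- **(F5)** Every $\mathbf\Sigma^1_2$ relation has a $\mathbf\Sigma^1_2$ uniformization (K38.7). If $Y$ is coanalytic in a Polish space $X$, then $\{\sigma\in\Delta(X):\sigma(Y)=1\}$ is coanalytic (K29.26).

The following three axioms enter only in Theorem 3. Extensions are countably additive.

- **(A1)** $\lambda$ extends to all subsets of $[0,1]$.
- **(A2)** For every countable family of subsets of $[0,1]$, $\lambda$ extends to a $\sigma$-algebra containing that family.
- **(A3)** Every $\mathbf\Delta^1_2$ subset of $[0,1]$ is Lebesgue measurable.

Axiom (A1) is equiconsistent with a measurable cardinal (Solovay 1971). Axiom (A2) is consistent if ZFC is (Carlson 1984). Both fail under the continuum hypothesis (Banach and Kuratowski 1929). Axiom (A3) follows from Martin's axiom together with $2^{\aleph_0}>\aleph_1$, and it fails in the constructible universe (see Jech 2003).

## 3 Conditional probability systems

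There are two players, $i\in\{1,2\}$, and $j$ denotes the co-player of $i$. We fix a Souslin space $S$ of primitive uncertainty. Each player has a non-empty countable family $\mathcal B_i$ of non-empty Borel subsets of $S$, the **conditioning events**. We also fix positive weights $(w_B)_{B\in\mathcal B_i}$ with sum one.

**Definition 1.** For a non-empty space $X$, a **CPS** of player $i$ on $S\times X$ is an array $\mu=(\mu_B)_{B\in\mathcal B_i}$ of elements of $\Delta(S\times X)$ such that, for all $B\subseteq C$ in $\mathcal B_i$,
$$\mu_B(B\times X)=1\quad\text{and}\quad \mathbf 1_{B\times X}\cdot\mu_C=\mu_C(B\times X)\,\mu_B.\tag{3.1}$$

The second equality is the chain rule. We write $\Delta_i(X)$ for the set of these CPSs, with the topology inherited from $\Delta(S\times X)^{\mathcal B_i}$. A CPS $\mu$ **fully believes** a set $D\subseteq X$ if there is a Borel set $D'\subseteq D$ with $\mu_B(S\times D')=1$ for all $B$. If $X$ is separable and $Y\subseteq X$, then (F2) identifies $\Delta_i(Y)$ with the set of CPSs in $\Delta_i(X)$ whose components give $S\times Y$ outer measure one.

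A Borel map $f:Y\to Z$ into a Souslin space induces the pushforward
$$\Delta_i(f):\Delta_i(Y)\to\Delta_i(Z),\qquad \Delta_i(f)(\mu)_B:=(\mathrm{Id}_S,f)_*\mu_B.$$
This map is Borel, and it is continuous if $f$ is. The space $\Delta_i(X)$ is Souslin if $X$ is, and Lusin if both $S$ and $X$ are (De Vito 2023, Lemmas 1 and 2).

We obtain particular CPSs by the familiar lexicographic construction. Fix a well-ordering of $S$ and a point $x_0\in X$. Given $\sigma_1,\dots,\sigma_k\in\Delta(S\times X)$, define $\mu=[\sigma_1,\dots,\sigma_k]$ as follows. If some $\sigma_l$ gives $B\times X$ positive measure, let $\mu_B$ be the first such $\sigma_l$ conditioned on $B\times X$. Otherwise, let $\mu_B:=\delta_{(\min B,x_0)}$. If $B\subseteq C$ and $\mu_C(B\times X)>0$, the same measure is selected for $B$ and for $C$. Hence $\mu$ is a CPS.

Call $\mathcal B_i$ **regular** if each $B\in\mathcal B_i$ is compact and is open in every $C\in\mathcal B_i$ that contains it.

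**Lemma 1.** *Let $X$ be compact, with at least two points. If $\mathcal B_i$ is regular, then $\Delta_i(X)$ is compact. Otherwise, $\Delta_i(X)$ is not $\sigma$-compact.*

**Proof.** If $\mathcal B_i$ is regular, then $B\times X$ is clopen in $C\times X$ whenever $B\subseteq C$. So the chain rule defines a closed subset of the compact space $\prod_B\Delta(B\times X)$.

Next, $\Delta(\mathbb N)$ is not $\sigma$-compact. Indeed, given compact sets $K_1,K_2,\dots$ in it, tightness yields integers $n_l$ with $\sigma(\{n\ge n_l\})<2^{-l}$ for all $\sigma\in K_l$. Then $\sum_l2^{-l}\delta_{n_l}$ belongs to no $K_l$. It therefore suffices, for non-regular $\mathcal B_i$, to map a closed subset of $\Delta_i(X)$ continuously onto $\Delta(N)$, with $N$ countably infinite and discrete. Fix $x\ne x'$ in $X$.

If some $B$ is not compact, choose such an $N$ closed in $B\times X$. The set $\{\mu:\mu_B(N)=1\}$ is closed. The map $\mu\mapsto\mu_B$ sends it onto $\Delta(N)$, because $[\sigma]_B=\sigma$ for $\sigma\in\Delta(N)$.

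Otherwise there are $B\subseteq C$ and distinct points $s_k\in C\setminus B$ that converge to some $s\in B$. Let $N:=\{(s_k,x'):k\in\mathbb N\}$, and consider the closed set
$$\{\mu:\ \mu_B=\delta_{(s,x)},\ \ \mu_C(N\cup\{(s,x')\})=1\}.$$
On this set the chain rule gives $\mu_C(\{(s,x')\})=0$, so $\mu_C\in\Delta(N)$. Every $\sigma\in\Delta(N)$ is attained, by $\mu=[\sigma,\delta_{(s,x)}]$. ∎

## 4 Type structures and hierarchies of conditional beliefs

### 4.1 Type structures

**Definition 2.** A **type structure** $\mathcal T$ consists, for each $i$, of a non-empty metrizable type set $T_i$ and a Borel belief map $\beta_i:T_i\to\Delta_i(T_j)$. It is

- **complete** if each $\beta_i$ is onto;
- **continuous** if each $\beta_i$ is continuous;
- **closed** if the graph of each $\beta_i$ is closed in $T_i\times\Delta_i(T_j)$;
- **compact**, **Souslin** or **separable** if each $T_i$ is so;
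- **coanalytic** or $\mathbf\Sigma^1_2$ if each $T_i$ is homeomorphic to such a subset of a Polish space.

Continuous structures are closed. The converse can fail, even for compact structures, when $\Delta_i(T_j)$ is not compact.

### 4.2 The canonical space of hierarchies

Let $H_i^0$ be a singleton, and let $H_i^{n+1}:=\Delta_i(H_j^n)$. These spaces are Souslin, and $H_i^1$ is the set of CPSs on $S$. Define $\pi_i^n:H_i^{n+1}\to H_i^n$ by letting $\pi_i^0$ be constant and $\pi_i^{n+1}:=\Delta_i(\pi_j^n)$. For $x\in H_i^n$ and $k\le n$, let $x^k\in H_i^k$ be the truncation of $x$ obtained by composing these maps. The space of hierarchies is
$$H_i:=\Big\{(x^n)_{n\geq0}\in\prod_nH_i^n:\ \pi_i^n(x^{n+1})=x^n\text{ for all }n\Big\}.$$
This is De Vito's construction, with each coherent finite hierarchy represented by its last term.

Given $\mathcal T$, define Borel maps $h_i^n:T_i\to H_i^n$ by letting $h_i^0$ be constant and
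$$h_i^{n+1}:=\Delta_i(h_j^n)\circ\beta_i.\tag{4.1}$$
By induction, $\pi_i^n\circ h_i^{n+1}=h_i^n$. So $h_i:=(h_i^n)_{n\ge0}$ maps $T_i$ into $H_i$.

## 5 Terminal type structures

**Definition 3.** $\mathcal T$ is **finitely terminal** if every $h_i^n$ is onto. It is **terminal** if both maps $h_i$ are onto.

By De Vito (2023, Proposition 2), this is the same as requiring $\mathcal T$ to generate every finite-order belief (resp. every hierarchy) that occurs in some type structure.

For $m\ge0$ and $x\in H_i^{m+1}$, the **$m$-slice** over $x$ is
$$M_i(x):=\{\mu\in\Delta_i(T_j):\Delta_i(h_j^m)(\mu)=x\}.$$
Thus a $0$-slice is the set of all CPSs on $S\times T_j$ with a given marginal on $S$.

**Definition 4.** A Souslin structure $\mathcal T$ is **layered** if there are $m\geq0$ and, for each $i$, a Borel map $\varphi_i$ from $T_i$ to a separable space, with the following property. Each non-empty fiber of $\varphi_i$, called a **layer**, is compact, and the restriction of $\beta_i$ to it is a continuous map onto an $m$-slice.

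No continuity is required across layers, and many layers may be mapped onto the same slice. For $m=0$ the condition, like completeness, does not refer to higher-order beliefs or to other structures.

## 6 Main results

**Theorem 1.** *A complete, layered type structure is terminal. In particular, a complete structure is layered, hence terminal, in each of the following cases:*

*(i) it is compact and closed;*

*(ii) it is Souslin and, for some $m\geq0$ and both players, every fiber of $h_i^m$ is compact and the restriction of $\beta_i$ to it is continuous.*

De Vito's Theorem 1(ii) is the case $m=0$ of (ii). The next result measures the gain.

**Theorem 2.**

*(i) A complete, compact, continuous structure exists if and only if $\mathcal B_1$ and $\mathcal B_2$ are regular.*

*(ii) A complete, compact, closed structure exists if and only if every conditioning event is a Lusin space. In particular, one exists whenever $S$ is Polish.*

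*(iii) A complete, compact, layered structure always exists.*

The third result concerns the Souslin hypothesis in De Vito's Theorem 1(i). If all conditioning events are singletons, then so is each $H_i$, and there is nothing to prove.

**Theorem 3.** *Suppose that some conditioning event has at least two elements.*

*(i) Every complete structure is finitely terminal if and only if (A1) holds.*

*(ii) Every complete separable structure is finitely terminal if and only if (A2) holds.*

*(iii) Every complete $\mathbf\Sigma^1_2$ structure is finitely terminal if and only if (A3) holds.*

*If the relevant axiom fails, there is a counterexample that is continuous and omits a second-order belief. In (iii) it can also be taken coanalytic.*

### 6.1 Two lemmas on pushforwards

Say that a Borel map $f:Y\to Z$ **lifts measures** if $(\mathrm{Id}_S,f)_*$ maps $\Delta(S\times Y)$ onto $\Delta(S\times Z)$. Lifting the components of a CPS separately may destroy the chain rule. We lift one dominating measure instead.

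**Lemma 2.** *If $Z$ is Souslin and $f:Y\to Z$ lifts measures, then $\Delta_i(f)$ is onto.*

**Proof.** Let $u:=(\mathrm{Id}_S,f)$ and $\nu\in\Delta_i(Z)$. Put $\rho:=\sum_Bw_B\nu_B$, and let $p_B$ be a Borel density of $\nu_B$ with respect to $\rho$. Choose $\rho'$ with $u_*\rho'=\rho$, and set $\mu_B:=(p_B\circ u)\cdot\rho'$. Then $u_*\mu_B=\nu_B$, so $\mu_C(B\times Y)=\nu_C(B\times Z)$ for all $B$ and $C$.

For $B\subseteq C$, the chain rule for $\nu$ says that
$$\mathbf 1_{B\times Z}\,p_C=\nu_C(B\times Z)\,p_B\qquad\rho\text{-a.e.}$$
Composed with $u$, this identity holds $\rho'$-a.e., and it gives the chain rule for $\mu$. ∎

**Remark 1.** Suppose that $\mathcal T$ is complete and that every Borel surjection from a type set onto a Souslin space lifts measures. Then Lemma 2, (4.1) and induction show that $\mathcal T$ is finitely terminal. For Souslin structures the lifting is provided by a universally measurable right inverse, which recovers De Vito's Theorem 1(i).

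**Lemma 3.** *Let $f:Y\to Z$ be a Borel surjection between Souslin spaces, with compact fibers. Then every fiber of $\Delta_i(f)$ is non-empty, compact and convex.*

**Proof.** Non-emptiness follows from (F1) and Lemma 2. On a fiber the numbers $\mu_C(B\times Y)$ are fixed, so (3.1) is linear and the fiber is convex. To prove compactness, let $X:=S\times Y$, $W:=S\times Z$ and $u:=(\mathrm{Id}_S,f)$. The fibers of $u$ are compact.

*Step 1.* Fix $\rho\in\Delta(W)$, a Borel function $a:W\to[0,1]$, and $\varepsilon>0$. We find a compact set $W_\varepsilon$ with $\rho(W_\varepsilon)>1-\varepsilon$ such that $X_\varepsilon:=u^{-1}(W_\varepsilon)$ is compact and $a\circ u$ is continuous on it.

Let $\bar X$ be a metrizable compactification of $X$. The Borel sets of $\mathcal K(\bar X)$ are generated by the sets $\{K:K\cap U\neq\emptyset\}$ with $U$ open. The preimage of such a set under $w\mapsto u^{-1}(w)$ is the Souslin set $u(U\cap X)$. Hence this map is $\rho$-measurable. By Lusin's theorem, both it and $a$ are continuous on some compact $W_\varepsilon$ of measure greater than $1-\varepsilon$.

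The set $\{(x,w):w\in W_\varepsilon,\ x\in u^{-1}(w)\}$ is then closed in $\bar X\times W_\varepsilon$, hence compact. It is the graph of $u|_{X_\varepsilon}$. So $X_\varepsilon$ is compact and $u|_{X_\varepsilon}$ is continuous, as required.

*Step 2.* Let $L(\rho):=\{\sigma\in\Delta(X):u_*\sigma=\rho\}$. By Step 1 this set is uniformly tight. By Prokhorov's theorem, every sequence in it has a subsequence that converges in $\Delta(X)$. Suppose that $\sigma^k\in L(\rho)$ and $\sigma^k\to\sigma$. We claim that
$$\int(a\circ u)\,b\,d\sigma^k\longrightarrow\int(a\circ u)\,b\,d\sigma\tag{6.1}$$
for all Borel $a:W\to[0,1]$ and all continuous $b:X\to[0,1]$.

Take $X_\varepsilon$ from Step 1. Each $\sigma^k$ gives it measure at least $1-\varepsilon$. So does $\sigma$, since $X_\varepsilon$ is closed. By Tietze's theorem, $(a\circ u)b$ agrees on $X_\varepsilon$ with a continuous function $X\to[0,1]$. Hence the upper limit of the absolute difference between the two sides of (6.1) is at most $2\varepsilon$. This proves the claim. Taking $b=1$ gives $u_*\sigma=\rho$, so $L(\rho)$ is compact.

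*Step 3.* The fiber of $\Delta_i(f)$ over $\nu$ consists of those $\mu\in\prod_BL(\nu_B)$ such that
$$\int(\mathbf 1_{B\times Z}\circ u)\,b\,d\mu_C=\nu_C(B\times Z)\int b\,d\mu_B$$
for all $B\subseteq C$ and all continuous $b:X\to[0,1]$. By (6.1), this is a closed subset of a compact metrizable space. ∎

### 6.2 Proof of Theorem 1

Let $\mathcal T$ be complete and layered, with $m$ and $\varphi_i$ as in Definition 4. The fibers of $h_i^n$ need not be compact, so we construct nested compact subsets of them.

By Remark 1, $h_i^{m+1}$ is onto. Let $g_i$ be a universally measurable right inverse. For $x\in H_i^{m+1}$, let $L_i(x)$ be the layer containing $g_i(x)$. Then $\beta_i$ maps $L_i(x)$ continuously onto $M_i(x)$, and $h_i^{m+1}=x$ on $L_i(x)$. Define
$$D_i^{m+1}:=\bigcup_xL_i(x)=\{t:\varphi_i(t)=\varphi_i(g_i(h_i^{m+1}(t)))\}\tag{6.2}$$
and, for $n\ge m+1$,
$$D_i^{n+1}:=\{t\in D_i^{m+1}:\beta_i(t)\text{ fully believes }D_j^n\}.$$
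By induction, $D_i^{n+1}\subseteq D_i^n$. For $E\subseteq H_i^n$, write $D_i^n(E):=D_i^n\cap(h_i^n)^{-1}(E)$.

**Claim.** *For both players and all $n\ge m+1$:*

*(a) $D_i^n(\{x\})$ is non-empty and compact for every $x\in H_i^n$;*

*(b) for every $\eta\in\Delta(H_i^n)$ there is a Borel set $E$ such that $\eta(E)=1$ and $D_i^n(E)$ is Borel.*

For $n=m+1$, (a) holds because $D_i^{m+1}(\{x\})=L_i(x)$. For (b), take a Borel set $E$ of full measure on which $g_i$ is Borel, and use (6.2).

Assume the Claim for $n$. Fix $\eta\in\Delta(H_i^{n+1})$, and define $\bar\eta\in\Delta(H_j^n)$ by
$$\bar\eta(\cdot):=\sum_Bw_B\int x_B(S\times\cdot)\,d\eta(x).$$
By (b) there is a Borel set $E\subseteq H_j^n$ with $\bar\eta(E)=1$ such that $Y:=D_j^n(E)$ is Borel. The set $E'$ of all $x\in H_i^{n+1}$ that fully believe $E$ is Borel, and $\eta(E')=1$. If $h_i^{n+1}(t)\in E'$, then $\beta_i(t)$ fully believes $(h_j^n)^{-1}(E)$. For such $t$, therefore,
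$$t\in D_i^{n+1}\iff t\in D_i^{m+1}\text{ and }\beta_i(t)\text{ fully believes }Y.\tag{6.3}$$

To prove (b) for $n+1$, apply the base case to the image of $\eta$ under truncation. This yields a Borel set $E''\subseteq H_i^{m+1}$ of full measure with $D_i^{m+1}(E'')$ Borel. The Borel set $E^*:=\{x\in E':x^{m+1}\in E''\}$ has $\eta$-measure one, and $D_i^{n+1}(E^*)$ is Borel by (6.3).

To prove (a) for $n+1$, fix $x\in H_i^{n+1}$ and take $\eta=\delta_x$ above. Then $x\in E'$, so we may regard $x$ as an element of $\Delta_i(E)$. By (a) for $n$, the restriction $h_j^n:Y\to E$ is a Borel surjection between Souslin spaces, with compact fibers. By Lemma 3, the set
$$M:=\{\mu\in\Delta_i(T_j):\mu\text{ fully believes }Y,\ \Delta_i(h_j^n)(\mu)=x\}$$
is non-empty and compact. Truncating the last equality shows that $M\subseteq M_i(x^{m+1})$. By (6.3),
$$D_i^{n+1}(\{x\})=L_i(x^{m+1})\cap\beta_i^{-1}(M).$$
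This set is non-empty and compact, because $\beta_i$ maps the compact set $L_i(x^{m+1})$ continuously onto $M_i(x^{m+1})$. The Claim follows.

Now let $(x^n)_n\in H_i$. The sets $D_i^n(\{x^n\})$, for $n\geq m+1$, are non-empty, compact and decreasing. Any type in their intersection generates $(x^n)_n$. So $\mathcal T$ is terminal.

It remains to check that (i) and (ii) imply that $\mathcal T$ is layered.

In case (i), Lemma 3 applied to the constant map $h_j^0$ shows that every $0$-slice $M$ is compact. The graph of $\beta_i$ thus meets $T_i\times M$ in a compact set. So $\beta_i^{-1}(M)$ is compact, and the restriction of $\beta_i$ to it is continuous. This restriction is onto $M$ by completeness. Take $m=0$ and $\varphi_i=h_i^1$.

In case (ii), $h_j^m$ is onto by Remark 1, so every $m$-slice $M$ is compact by Lemma 3. The set $\beta_i^{-1}(M)$ lies in a single fiber of $h_i^m$, and it is closed there by continuity. Hence it is compact, and $\beta_i$ maps it continuously onto $M$. Take $\varphi_i=h_i^{m+1}$. ∎

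### 6.3 Proof of Theorem 2

**Part (i).** If both families are regular, each $\Delta_i(\mathcal C)$ is compact by Lemma 1, and is thus a continuous image of $T_i:=\mathcal C$.

Conversely, let $\mathcal T$ be complete, compact and continuous, and suppose that $\mathcal B_i$ is not regular. Then some event in $\mathcal B_i$ is infinite. By completeness $T_i$ has at least two points, and then so does $T_j$. By Lemma 1, $\Delta_i(T_j)=\beta_i(T_i)$ is not compact, a contradiction.

**Part (ii).** Suppose that all conditioning events are Lusin. Let $T_1=T_2:=\mathcal C$ and $Y:=\Delta_i(\mathcal C)$. Replacing $S$ by the Lusin space $\bigcup\mathcal B_i$ does not change $Y$, so $Y$ is Lusin. If $Y$ is compact, let $\beta_i$ be a continuous surjection.

Otherwise, by Lemma 1 and (F4), $Y$ contains a closed copy of $\mathcal N$. Let $p$ map $\mathcal C$ continuously onto a metrizable compactification $\bar Y$ of $Y$. By (F4), there are a closed set $N\subseteq Y$ and a continuous bijection $v:N\to\mathcal C\setminus p^{-1}(Y)$. Define $\beta_i:=p$ on $p^{-1}(Y)$ and $\beta_i:=v^{-1}$ elsewhere. This map is onto $Y$. Its graph is
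$$\{(t,y)\in\mathcal C\times Y:p(t)=y\}\ \cup\ \{(v(y),y):y\in N\},$$
which is closed in $\mathcal C\times Y$. The graph is therefore Borel in $\mathcal C\times\bar Y$, so $\beta_i$ is Borel.

Conversely, let $\mathcal T$ be complete, compact and closed, and put $Y:=\Delta_i(T_j)$. The set $\{(y,t):\beta_i(t)=y\}$ is Borel in $\bar Y\times T_i$, has compact sections, and projects onto $Y$. By (F3), $Y$ is Lusin.

Fix $B\in\mathcal B_i$ and $t_0\in T_j$. Let $Y_0$ be the closed set of those $\mu\in Y$ with $\mu_B=\delta_{(r(\mu),t_0)}$ for some $r(\mu)\in B$. The map $r:Y_0\to B$ is continuous, and $e(s):=[\delta_{(s,t_0)}]$ is a Borel right inverse of it. So $r$ is a continuous bijection from the Borel set $\{\mu\in Y_0:e(r(\mu))=\mu\}$ onto $B$. Hence $B$ is Lusin.

**Part (iii).** Let $Q:=\prod_{k\ge1}[0,2^{-k}]\subseteq\ell^2$ and $T_1=T_2:=\mathcal C\times Q$. Let $\bar S$ be a metrizable compactification of $S$, and view $\Delta_i(T_j)$ as a subspace of the compact convex set $P:=\Delta(\bar S\times T_j)^{\mathcal B_i}$. Fix a countable dense set $\mathcal F$ of continuous functions $\bar S\times T_j\to[0,1]$, and enumerate $\mathcal F\times\mathcal B_i$ as $(b_k,B_k)_k$. The map $\mu\mapsto(2^{-k}\int b_k\,d\mu_{B_k})_k$ is an affine embedding, by which we regard $P$ as a subset of $Q$.

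Choose a Borel surjection $\psi:\mathcal C\to H_i^1$, and let $M_c$ be the $0$-slice over $\psi(c)$. Note that $0$-slices do not depend on the belief maps. By Lemma 3, $M_c$ is non-empty, compact and convex.

For each $B$, choose a Borel set $\bar B\subseteq\bar S$ with $\bar B\cap S=B$. An array $\mu\in P$ lies in $M_c$ if and only if each $\mu_B$ has marginal $\psi(c)_B$ on $\bar S$, and
$$\int_{\bar B\times T_j}b\,d\mu_C=\psi(c)_C(B)\int b\,d\mu_B\qquad(B\subseteq C,\ b\in\mathcal F).$$
Here the marginal condition forces $\mu_B$ to be concentrated on $S\times T_j$, since $S$ is universally measurable in $\bar S$. These are countably many Borel conditions on $(c,\mu)$. By (F3), the map $c\mapsto M_c\in\mathcal K(Q)$ is Borel.

Let $\beta_i(c,q)$ be the point of $M_c$ nearest to $q$. The graph
$$\{(c,q,\mu):\mu\in M_c,\ \|q-\mu\|=\operatorname{dist}(q,M_c)\}$$
is Borel, so $\beta_i$ is Borel. The nearest-point projection onto a compact convex subset of $\ell^2$ is continuous and fixes that set. Hence $\beta_i$ maps $\{c\}\times Q$ continuously onto $M_c$. The structure is thus layered, with $m=0$ and $\varphi_i(c,q)=c$. It is complete because $\psi$ is onto. ∎

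### 6.4 Proof of Theorem 3

**Sufficiency.** By Remark 1, it is enough to show that a Borel surjection $f$ from a type set $Y$ onto a Souslin space $Z$ lifts measures.

Let $\rho\in\Delta(S\times Z)$. Since $\rho$ is concentrated on a $\sigma$-compact set, it is the image of $\lambda$ under a Borel map $(\xi,\zeta):[0,1]\to S\times Z$. Suppose that $g:[0,1]\to Y$ satisfies $f\circ g=\zeta$ and is measurable for some extension $\lambda'$ of $\lambda$. As $S$ is second countable, the Borel $\sigma$-algebra of $S\times Y$ is the product $\sigma$-algebra. So $(\xi,g)_*\lambda'$ is a Borel probability that lifts $\rho$. It remains to find $g$ and $\lambda'$.

Under (A1), any $g$ with $f\circ g=\zeta$ will do. The same holds under (A2) if $Y$ is separable: extend $\lambda$ to the $g$-preimages of a countable base.

If $Y$ is $\mathbf\Sigma^1_2$, so is the relation $\{(r,y):f(y)=\zeta(r)\}$, which is relatively Borel in $[0,1]\times Y$. By (F5), we can choose $g$ with $\mathbf\Sigma^1_2$ graph. The $g$-preimage of an open set and its complement are then both $\mathbf\Sigma^1_2$. Under (A3), $g$ is thus Lebesgue measurable.

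**Necessity.** Say that $a\ne b$ belong to the same event of $\mathcal B_1$. The map
$$\kappa(r):=\Big[\tfrac{1+r}{3}\,\delta_a+\tfrac{2-r}{3}\,\delta_b\Big]$$
is a homeomorphism from $[0,1]$ onto a compact set $J\subseteq H_1^1$. For any $\nu\in H_2^1$, the array $(\nu_B\otimes\kappa_*\lambda)_{B\in\mathcal B_2}$ belongs to $H_2^2$. If a structure generates this second-order belief, then
$$(h_1^1)_*\sigma=\kappa_*\lambda\quad\text{for some }\sigma\in\Delta(T_1).\tag{6.4}$$
In each case we construct a complete, continuous structure that violates (6.4).

Suppose that (A1) fails. We use Ulam's theorem (Jech 2003, Chapter 10): if a set of cardinality at most $\mathfrak c:=2^{\aleph_0}$ carries a probability that is defined on all subsets and vanishes on points, then (A1) holds. Let $T_1$ and $T_2$ be discrete spaces of cardinality $\mathfrak c$. Every probability on $T_j$ is then concentrated on a countable set, so $|\Delta_i(T_j)|\le\mathfrak c$. Any surjections $\beta_i$ yield a complete, continuous structure. It violates (6.4), since $\kappa_*\lambda$ vanishes on points.

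The other two cases rest on the following construction.

**Claim.** *Let $R\subseteq[0,1]\times\mathcal N$ project onto $[0,1]$, and suppose that no element of $\Delta(R)$ has first marginal $\lambda$. Then some complete, continuous, separable structure violates (6.4). It can be taken coanalytic if $R$ is coanalytic.*

Put $R_2:=H_2^1\times\mathcal N$ and
$$R_1:=\{(\nu,z)\in H_1^1\times\mathcal N:\ \nu\notin J\ \text{ or }\ (\kappa^{-1}(\nu),z)\in R\}.$$
Each $R_i$ projects onto $H_i^1$. Let $X$ be $\mathcal N$ with an added isolated point $o$. Since $\Delta_i(X)\times\mathcal N$ is Souslin, there is a continuous surjection
$$(\gamma_i,\ell_i):X\to\Delta_i(X)\times\mathcal N,$$
and its value at $o$ can be chosen freely. Let
$$A_i:=\{t\in X:(\operatorname{marg}_S\gamma_i(t),\ell_i(t))\in R_i\}.$$
Choose the value at $o$ so that $\gamma_i(o)$ fully believes $\{o\}$ and $o\in A_i$. For $Y\subseteq X$, define
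$$\Gamma_i(Y):=\{t\in A_i:\text{each }\gamma_i(t)_B\text{ gives }S\times Y\text{ outer measure one}\}.$$

These operators are monotone, and $o\in\Gamma_i(\{o\})$. By the Knaster–Tarski theorem there is a largest pair $(T_1,T_2)$ with $T_i=\Gamma_i(T_j)$, and both sets contain $o$. By (F2), $\beta_i:=\gamma_i|_{T_i}$ is a continuous map into $\Delta_i(T_j)$.

This map is onto. Given $\mu\in\Delta_i(T_j)$, pick $z$ with $(\operatorname{marg}_S\mu,z)\in R_i$, and then $t\in X$ with $(\gamma_i,\ell_i)(t)=(\mu,z)$. Then $t\in\Gamma_i(T_j)=T_i$.

If $\sigma$ satisfied (6.4), the map $t\mapsto(\kappa^{-1}(h_1^1(t)),\ell_1(t))$ would be defined and continuous on a closed set of full $\sigma$-measure, with values in $R$. The image of $\sigma$ would have first marginal $\lambda$, which is impossible.

Finally, let $R$ be coanalytic. Then so is each $A_i$. For coanalytic $Y$, the outer measure condition says that the marginal of $\gamma_i(t)_B$ on $X$ gives $Y$ measure one. So $\Gamma_i(Y)$ is coanalytic by (F5). The sets $Y_i^0:=X$ and $Y_i^{n+1}:=\Gamma_i(Y_j^n)$ are thus coanalytic and decreasing, and they contain $T_i$. By countable additivity, the intersections $\bigcap_nY_i^n$ form a fixed point. Hence they equal the sets $T_i$, which proves the Claim.

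Suppose that (A2) fails for the sets $(N_k)_{k\in\mathbb N}$. Let $R$ be the graph of $r\mapsto(\mathbf 1_{N_k}(r))_k$. The projection $R\to[0,1]$ is a bijection. It would carry an element of $\Delta(R)$ with first marginal $\lambda$ to a probability that agrees with $\lambda$ on Borel sets and measures every $N_k$. The completion of this probability would extend $\lambda$, contrary to the choice of the $N_k$. So the Claim applies.

Suppose that (A3) fails, and let $N$ be a non-measurable $\mathbf\Delta^1_2$ set. Choose coanalytic sets $G_0,G_1\subseteq[0,1]\times\mathcal N$ that project onto $N$ and onto its complement, and let $R:=G_0\cup G_1$. Both $G_0$ and $G_1$ are universally measurable. So an element of $\Delta(R)$ with first marginal $\lambda$ would be concentrated on the union of two $\sigma$-compact sets, one in each. Their projections would be Borel subsets of $N$ and of its complement, with total Lebesgue measure one. Then $N$ would be measurable. So the Claim applies, with $R$ coanalytic. ∎

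### 6.5 Comments

First, Theorem 3 shows that, for non-trivial primitives and assuming that ZFC is consistent, the statement "every complete separable structure is finitely terminal" is independent of ZFC. It also shows that ZFC cannot prove De Vito's Theorem 1(i) with "coanalytic" in place of "Souslin."

Second, Theorem 1 applies to some structures that are not compact. Take $S=\mathbb N$, $\mathcal B_i=\{S\}$, and a structure from Theorem 2(ii). Refine the topology of $T_i$ by identifying it with the graph of $h_i^1$. The new space is Souslin and has the same Borel sets. It is not compact, since it maps continuously onto $\Delta(\mathbb N)$. The fibers of $h_i^1$ keep their compact topology. By Lemma 3 the $1$-slices are compact in the finer topology, so their topology is also unchanged. Hence Theorem 1(ii) applies with $m=2$.

Third, the closed graph in Theorem 1(i) cannot be replaced by continuity off a finite set, even for bijective belief maps. Take the canonical structure, with $T_i=H_i$, for $S=\{0,1\}$ and $\mathcal B_i=\{S\}$. Let $c_i^s$ be the hierarchy of common certainty of $s$, and exchange the values of $\beta_1$ at $c_1^0$ and $c_1^1$. Let $A_i$ be the set of types that now generate $c_i^0$. Each type in $A_i$ is certain of $\{0\}\times A_j$. This gives successively $c_1^0\notin A_1$, $c_2^0\notin A_2$ and $c_1^1\notin A_1$. The old and new belief maps thus agree on the belief-closed pair $(A_1,A_2)$. So $A_i\subseteq\{c_i^0\}$, and both sets are empty.

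Finally, being layered is sufficient for the terminality of a complete structure, but it is not necessary. The canonical structure for $S=\mathbb N$ and $\mathcal B_i=\{S\}$ is complete and terminal. If its $m$-slices were compact, then restricting to Dirac beliefs would show that the fibers of $h_j^m$ are compact. For $m\geq1$, these fibers are homeomorphic to the $(m-1)$-slices. By descent $H_j$ would be compact, which is false.
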